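\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\Ue}{\mathfrak{Ue}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{A Short Proof of the Goldblatt-Thomason Theorem\\ for Probability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability logic ($\mathsf{PL}$) is a modal language for Markov processes whose operators express rational lower bounds on transition probabilities. Chopoghloo, Pourmahdian and Zoghifard proved a Goldblatt-Thomason theorem for it: among the classes of Markov processes that are closed under ultrafilter extensions, the $\mathsf{PL}$-definable ones are characterized by structural closure conditions.

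We give a short, self-contained proof of this theorem. A process validating the theory of the class is added, as one more summand, to a disjoint union of countermodels, and is then recovered as a sub-process. To derive definability, we use only one property of ultrafilter extensions: isomorphic generating algebras have isomorphic extensions.
\end{abstract}

\section{Introduction}

Probability logic adds to propositional logic the formulas $L_r\varphi$, where $r\in[0,1]$ is rational, which say that $\varphi$ has probability at least $r$. Languages of this kind are used to describe the beliefs of players in a game \cite{aumann,heifetz} and the behaviour of probabilistic transition systems \cite{dep}. Their formulas are evaluated on Markov processes, which take the place of Kripke frames. This raises the question of which classes of Markov processes can be axiomatized.

For elementary classes of Kripke frames, the corresponding question was answered by Goldblatt and Thomason \cite{gt}, and Goldblatt \cite{goldblatt} treated general frames. There are two standard ways to prove such results. The algebraic one presents the algebra of a frame as a quotient of a subalgebra of a product, and then dualizes the homomorphisms involved; see \cite[Theorem~5.54]{brv}, and \cite{kurz,groot,zeng} for later instances. The model-theoretic one, due to van Benthem \cite{benthem}, realizes the modal description of a frame in a saturated model and maps that model onto the ultrafilter extension of the frame.

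Building on the Stone duality of Kozen, Larsen, Mardare and Panangaden \cite{klmp}, Chopoghloo, Pourmahdian and Zoghifard \cite{cpz} defined ultrafilter extensions of countably generated Markov processes. The states of an extension are the ultrafilters that satisfy an infinitary Archimedean condition. Their main result \cite[Theorem~4.1]{cpz} says that a class $\cC$ closed under these extensions is definable exactly when it has the \emph{GT-property}, a list of closure conditions recalled in Definition~\ref{def gt}.

Their proof, the only one we know of, is model-theoretic. Let $\fP$ be a countably generated process validating the theory of $\cC$. For each state of $\fP$, they form a disjoint union of models of the finite parts of its theory, pass to an ultrafilter extension, and cut out a sub-model. They then take the union of these sub-models, extend it again, and construct a zigzag morphism onto the extension of $\fP$. This requires a truth lemma for ultrafilter extensions, a lemma on generated sub-models, and three verifications of the Archimedean condition.

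In this paper we prove the same theorem without these steps. Let $\fN$ be a disjoint union containing one countermodel for each formula that is not valid in $\cC$. Adding a model based on $\fP$ to this union refutes no new formula. So, up to isomorphism, it changes neither the algebra of definable sets nor the resulting ultrafilter extension. Hence the enlarged union, with the $\sigma$-algebra generated by its definable sets, belongs to $\cC$. It remains to make the new summand measurable. For this we arrange that its states satisfy a fixed infinite set of variables, while each state of $\fN$ satisfies only finitely many. Then $\fP$ is a sub-process of a member of $\cC$. No ultrafilter is constructed in this argument and, unlike in the algebraic method, no quotient is dualized.

The model $\fN$ is a form of Birkhoff's construction of free algebras \cite{birkhoff}, and the restriction to definable sets is already used in \cite{cpz}. The step that we have not seen elsewhere is the adjunction of $\fP$ as a summand marked by variables. For completeness we also prove that ultrafilter extensions exist; that argument comes from \cite{klmp,cpz}. The necessity of the GT-property is reduced to one standard lemma on morphisms, with principal ultrafilters replacing the appeal to the Rasiowa--Sikorski lemma in \cite{cpz}. The only results we quote are textbook facts of measure theory and Stone's representation theorem.

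The paper is organized as follows. Section~\ref{sec pre} fixes the terminology. Section~\ref{sec model} presents the constructions that occur in the theorem, and Section~\ref{sec gt} proves it. Section~\ref{sec variant} records a variant suggested by the proof.

\section{Preliminaries}\label{sec pre}

This section sets up the syntax and semantics, following \cite{cpz}.

Fix a countably infinite set $\mathbb{P}$ of variables. The letters $q,r,s,t$ always range over $\mathbb{Q}_0=\mathbb{Q}\cap[0,1]$. The formulas of $\mathsf{PL}$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid L_r\varphi \qquad (p\in\mathbb{P}).
\]

\begin{definition}
A \emph{Markov process} is a triple $\fP=\langle\Omega,\Sigma,T\rangle$, where $\langle\Omega,\Sigma\rangle$ is a non-empty measurable space and $T:\Omega\times\Sigma\to[0,1]$ is a \emph{Markov kernel}: each $T(w,\cdot)$ is a probability measure and each $T(\cdot,A)$ is measurable. For $A\in\Sigma$ put
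\[
F_r(A)=\{w\in\Omega\mid T(w,A)\geq r\},\qquad F_{r_1\dots r_n}(A)=F_{r_1}\cdots F_{r_n}(A).
\]
An \emph{admissible algebra} is a countable Boolean subalgebra $\cB$ of $\Sigma$ that is closed under every $F_r$. If moreover $\Sigma=\sigma(\cB)$, then $\fP$ is \emph{countably generated} by $\cB$.
\end{definition}

\begin{definition}
A \emph{model} based on $\fP$ is a pair $\fM=\langle\fP,v\rangle$ with $v:\mathbb{P}\to\Sigma$. Its truth sets are
\begin{align*}
\sem{p}_{\fM}&=v(p), & \sem{\neg\varphi}_{\fM}&=\Omega\setminus\sem{\varphi}_{\fM},\\
\sem{\varphi\wedge\psi}_{\fM}&=\sem{\varphi}_{\fM}\cap\sem{\psi}_{\fM}, & \sem{L_r\varphi}_{\fM}&=F_r(\sem{\varphi}_{\fM}).
\end{align*}
A formula is \emph{valid in $\fM$} if its truth set is $\Omega$, and \emph{valid in $\fP$} if it is valid in all models based on $\fP$. Both relations are written $\vDash$. For a class $\cC$ of processes, $\Th(\cC)$ is the set of formulas valid in all its members. The class is \emph{P-definable} if $\cC=\{\fP\mid\fP\vDash\Gamma\}$ for some set $\Gamma$ of formulas.
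\end{definition}

We use the following standard facts; see \cite{billingsley} for the first three and \cite{johnstone} for the last. The first is Carath\'eodory's theorem, and the second is an instance of the $\pi$-$\lambda$ theorem.

\begin{fact}\label{fact}
Let $\cB$ be a Boolean algebra of subsets of $\Omega$.
\begin{enumerate}
\item A countably additive probability on $\cB$ has a unique extension to a measure on $\sigma(\cB)$.
\item If $T(w,\cdot)$ is a probability measure on $\sigma(\cB)$ for all $w\in\Omega$, and $T(\cdot,A)$ is $\sigma(\cB)$-measurable for all $A\in\cB$, then $T$ is a Markov kernel.
\item For any map $f$ into $\Omega$, the $\sigma$-algebra $\{f^{-1}(E)\mid E\in\sigma(\cB)\}$ is generated by the sets $f^{-1}(A)$ with $A\in\cB$.
\item Let $X$ be the set of ultrafilters on $\cB$. The map $A\mapsto A^*=\{\fu\in X\mid A\in\fu\}$ is an isomorphism of $\cB$ onto the algebra of clopen sets of a compact topology on $X$.
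\end{enumerate}
\end{fact}

\section{Some Model-Theoretic Constructions}\label{sec model}

We now recall the constructions of \cite{cpz}. Each of them comes with a morphism, which lets us treat them together.

\begin{definition}[Morphisms]
A \emph{morphism} from $\fP=\langle\Omega,\Sigma,T\rangle$ to $\fP'=\langle\Omega',\Sigma',T'\rangle$ is a map $f:\Omega\to\Omega'$ such that, for all $w\in\Omega$ and $A\in\Sigma'$,
\[
f^{-1}(A)\in\Sigma\qquad\text{and}\qquad T(w,f^{-1}(A))=T'(f(w),A).
\]
If $f$ is surjective, it is a \emph{zigzag morphism} and $\fP'$ is a \emph{zigzag image} of $\fP$. An \emph{isomorphism} is a bijective morphism whose inverse is a morphism.
\end{definition}

By Fact~\ref{fact}(1) and (3), it is enough to check the two conditions for $A$ in a Boolean algebra generating $\Sigma'$.

\begin{definition}[Sub-processes and disjoint unions]
Let $\fP=\langle\Omega,\Sigma,T\rangle$ be a process.
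\begin{enumerate}
\item Let $\Omega'\in\Sigma$ be non-empty, with $T(w,\Omega')=1$ for all $w\in\Omega'$. The \emph{sub-process} of $\fP$ on $\Omega'$ has the measurable sets $A\cap\Omega'$, for $A\in\Sigma$, and the kernel $T'(w,A\cap\Omega')=T(w,A)$.
\item An \emph{event sub-process} of $\fP$ is a process $\langle\Omega,\Sigma',T'\rangle$ in which $\Sigma'\subseteq\Sigma$ and $T'$ is the restriction of $T$.
\item The \emph{disjoint union} of a non-empty family of processes $\langle\Omega_i,\Sigma_i,T_i\rangle$ has the state space $\biguplus_i\Omega_i$. A set $A$ is measurable if $A\cap\Omega_i\in\Sigma_i$ for all $i$, and the kernel sends $(w,A)$ to $T_i(w,A\cap\Omega_i)$ when $w\in\Omega_i$. A disjoint union of models has the valuation $p\mapsto\biguplus_i v_i(p)$.
\end{enumerate}
\end{definition}

Thus the inclusion of a sub-process, the identity map onto an event sub-process, and the inclusion of a summand into a disjoint union are all morphisms. The next lemma is the usual invariance of truth under morphisms (cf.\ \cite{dep}).

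\begin{lemma}\label{lem pull}
Let $\varphi$ be a formula.
\begin{enumerate}
\item If $f:\fP\to\fP'$ is a morphism and $v(p)=f^{-1}(v'(p))$ for all $p$, then $\sem{\varphi}_{\langle\fP,v\rangle}=f^{-1}(\sem{\varphi}_{\langle\fP',v'\rangle})$.
\item If $f:\fP\to\fP'$ is a morphism with $\Sigma=\{f^{-1}(A)\mid A\in\Sigma'\}$, and $\fP'\vDash\varphi$, then $\fP\vDash\varphi$.
\item If the images of morphisms $f_i:\fP_i\to\fP'$ cover $\Omega'$, and $\fP_i\vDash\varphi$ for all $i$, then $\fP'\vDash\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by induction, since $f^{-1}$ commutes with the Boolean operations and with each $F_r$. In Part 2, every valuation on $\fP$ is the preimage of one on $\fP'$, so Part 1 applies. For Part 3, if a valuation on $\fP'$ refutes $\varphi$ at $f_i(w)$, then its preimage refutes $\varphi$ at $w$.
\end{proof}

In particular, a state of a disjoint union of models satisfies the same formulas there as in its own summand.

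\begin{definition}[Reduct]
For a model $\fM$ based on $\fP=\langle\Omega,\Sigma,T\rangle$, let $\cB_{\fM}$ be the set of all truth sets $\sem{\varphi}_{\fM}$. The \emph{reduct} of $\fM$ is
\[
\fM^{\circ}=\langle\Omega,\ \sigma(\cB_{\fM}),\ T{\upharpoonright}\sigma(\cB_{\fM})\rangle .
\]
\end{definition}

The algebra $\cB_{\fM}$ is admissible. So, by Fact~\ref{fact}(2), $\fM^{\circ}$ is an event sub-process of $\fP$, and it is countably generated by $\cB_{\fM}$.

\subsection{Ultrafilter Extensions}

Let $\fP=\langle\Omega,\Sigma,T\rangle$ be countably generated by $\cB$. For an ultrafilter $\fu$ on $\cB$ and $A\in\cB$, put
\[
m_{\fu}(A)=\sup\{r\mid F_r(A)\in\fu\}.
\]
Then $\fu$ contains $F_s(A)$ for $s<m_{\fu}(A)$, and contains the complement of $F_t(A)$ for $t>m_{\fu}(A)$. Hence $m_{\fu}(A)$ is the limit of $T(w,A)$ along $\fu$, which is how it is introduced in \cite{cpz}. Since limits are additive, $m_{\fu}$ is a finitely additive probability on $\cB$.

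\begin{definition}[Ultrafilter extension]\label{def ue}
An ultrafilter $\fu$ on $\cB$ is \emph{nested Archimedean} if, for all $A\in\cB$, $n\geq0$ and $t_1,\dots,t_n,r$,
\[
F_{t_1\dots t_ns}(A)\in\fu\ \text{ for all } s<r\qquad\text{implies}\qquad F_{t_1\dots t_nr}(A)\in\fu .
\]
Let $\cU$ be the set of these ultrafilters, and let $\widehat{\Sigma}$ be the $\sigma$-algebra generated by the sets $\widehat{A}=\{\fu\in\cU\mid A\in\fu\}$ with $A\in\cB$. The \emph{ultrafilter extension} is the process $\Ue(\fP,\cB)=\langle\cU,\widehat{\Sigma},\widehat{T}\rangle$ whose kernel satisfies $\widehat{T}(\fu,\widehat{A})=m_{\fu}(A)$.
\end{definition}

This is the process of \cite[Definition~3.20]{cpz}, with its dependence on $\cB$ displayed. The sets $F_{t_1\dots t_ns}(A)$ decrease as $s$ increases. They equal $\Omega$ for $s=0$, so only $r>0$ matters in the Archimedean condition. The case $n=0$ of that condition gives
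\begin{equation}\label{eq arch}
m_{\fu}(A)\geq r\quad\text{iff}\quad F_r(A)\in\fu\qquad\qquad(\fu\in\cU,\ A\in\cB).
\end{equation}

The following lemma, from \cite{klmp} and \cite[Lemma~3.19]{cpz}, serves only to justify the definition.

\begin{lemma}\label{lem exist}
There is exactly one Markov kernel $\widehat{T}$ as in Definition~\ref{def ue}.
\end{lemma}
\begin{proof}
Fix $\fu\in\cU$, and let $X$ be the space of Fact~\ref{fact}(4). By compactness, every partition of a clopen set into non-empty clopen sets is finite. So $A^*\mapsto m_{\fu}(A)$ is countably additive and extends to a probability measure $\mu$ on $X$.

The set $X\setminus\cU$ is the union of countably many sets of the form
\[
Z=\Big(\bigcap_{s<r}C_s^*\Big)\setminus C_r^*,\qquad\text{where } r>0 \text{ and } C_s=F_{t_1\dots t_ns}(A).
\]
Let $c=\inf_{s<r}m_{\fu}(C_s)$, so that $\mu(Z)\leq c-m_{\fu}(C_r)$. If $q\leq c$, then $F_q(C_s)\in\fu$ for all $s<r$ by \eqref{eq arch}. The Archimedean condition gives $F_q(C_r)\in\fu$, and so $q\leq m_{\fu}(C_r)$. Thus $c\leq m_{\fu}(C_r)$ and $\mu(Z)=0$.

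It follows that $\cU$ is measurable and $\mu(\cU)=1$. Let $\widehat{T}(\fu,\cdot)$ be the restriction of $\mu$ to $\cU$. By \eqref{eq arch}, we have $\{\fu\in\cU\mid\widehat{T}(\fu,\widehat{A})\geq r\}=\widehat{F_r(A)}$. Hence $\widehat{T}$ is a kernel by Fact~\ref{fact}(2), and it is unique by Fact~\ref{fact}(1).
\end{proof}

As for Kripke frames, and as in \cite{klmp}, each state determines a principal ultrafilter. This shows in particular that $\cU$ is non-empty.

\begin{lemma}\label{lem eta}
The map $\eta(w)=\{A\in\cB\mid w\in A\}$ is a morphism from $\fP$ to $\Ue(\fP,\cB)$, and $\Sigma=\{\eta^{-1}(E)\mid E\in\widehat{\Sigma}\}$.
\end{lemma}
\begin{proof}
For $r>0$ we have $F_{t_1\dots t_nr}(A)=\bigcap_{s<r}F_{t_1\dots t_ns}(A)$. This is clear for $n=0$, and the induction step is the continuity from above of the measures $T(w,\cdot)$. Hence $\eta(w)\in\cU$. Both claims now follow from $\eta^{-1}(\widehat{A})=A$ and $m_{\eta(w)}(A)=T(w,A)$, by Fact~\ref{fact}(1) and (3).
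\end{proof}

The last lemma is all that we need to know about ultrafilter extensions in order to prove definability.

\begin{lemma}\label{lem iso}
If two models $\fN$ and $\fM$ validate the same formulas, then $\Ue(\fN^{\circ},\cB_{\fN})$ and $\Ue(\fM^{\circ},\cB_{\fM})$ are isomorphic.
\end{lemma}
\begin{proof}
Formulas $\varphi$ and $\psi$ have the same truth set in a model exactly when $\varphi\leftrightarrow\psi$ is valid in it. So $\sem{\varphi}_{\fN}\mapsto\sem{\varphi}_{\fM}$ is a well-defined bijection $h:\cB_{\fN}\to\cB_{\fM}$. It commutes with the Boolean operations and with each $F_r$. Definition~\ref{def ue} refers only to these operations, so $\fu\mapsto\{h(A)\mid A\in\fu\}$ is the required isomorphism.
\end{proof}

We end the section with the conditions that appear in the theorem \cite[Definition~3.25]{cpz}.

\begin{definition}\label{def gt}
A class $\cC$ of Markov processes is \emph{closed under ultrafilter extensions} if $\fP\in\cC$ implies $\Ue(\fP,\cB)\in\cC$ whenever $\fP$ is countably generated by $\cB$. It \emph{reflects} them if the converse implication holds for all such $\fP$ and $\cB$. It has the \emph{GT-property} if
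\begin{enumerate}
\item it is closed under sub-processes, event sub-processes, disjoint unions and zigzag images;
\item it reflects ultrafilter extensions;
\item it is \emph{local}: a process belongs to $\cC$ exactly when all its countably generated event sub-processes do.
\end{enumerate}
\end{definition}

\section{The Goldblatt-Thomason Theorem}\label{sec gt}

We can now prove the theorem of Chopoghloo, Pourmahdian and Zoghifard.

\begin{theorem}[{\cite[Theorem~4.1]{cpz}}]\label{thm gt}
A class $\cC$ of Markov processes that is closed under ultrafilter extensions is P-definable if and only if it has the GT-property.
\end{theorem}
\begin{proof}
Suppose that $\cC$ is P-definable. Lemma~\ref{lem pull}(2), applied to inclusions and to the map $\eta$ of Lemma~\ref{lem eta}, shows that $\cC$ is closed under sub-processes and reflects ultrafilter extensions. Lemma~\ref{lem pull}(3) gives closure under event sub-processes, disjoint unions and zigzag images. Finally, a formula that fails in $\fM=\langle\fP,v\rangle$ also fails in $\langle\fM^{\circ},v\rangle$, by Lemma~\ref{lem pull}(1). Hence $\cC$ is local.

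Conversely, suppose that $\cC$ has the GT-property. The empty class is defined by $\bot$, so let $\cC$ be non-empty. We show that every process $\fP=\langle\Omega,\Sigma,T\rangle$ with $\fP\vDash\Th(\cC)$ belongs to $\cC$. The event sub-processes of $\fP$ also validate $\Th(\cC)$, so by locality we may assume that $\fP$ is countably generated by some $\cB$. Choose a surjection $v:\mathbb{P}\to\cB$ for which the set $I=\{p\mid v(p)=\Omega\}$ is infinite.

For each $\varphi\notin\Th(\cC)$, choose a model $\fN_\varphi\nvDash\varphi$ based on a member of $\cC$. We may take every variable not occurring in $\varphi$ to be false throughout $\fN_\varphi$. Put
\[
\fN=\biguplus_{\varphi\notin\Th(\cC)}\fN_\varphi,\qquad\qquad \fM=\fN\uplus\langle\fP,v\rangle .
\]

\medskip\noindent
{\bf Claim 1:} $\fM^{\circ}\in\cC$.

\medskip\noindent
A formula valid in $\fN$ lies in $\Th(\cC)$, so it is valid in $\langle\fP,v\rangle$ too. Thus $\fN$ and $\fM$ validate the same formulas. Now $\fN^{\circ}\in\cC$, because it is an event sub-process of a disjoint union of members of $\cC$. By Lemma~\ref{lem iso} and closure under ultrafilter extensions,
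\[
\Ue(\fM^{\circ},\cB_{\fM})\cong\Ue(\fN^{\circ},\cB_{\fN})\in\cC .
\]
Isomorphisms are zigzag morphisms, so $\Ue(\fM^{\circ},\cB_{\fM})\in\cC$. Reflection gives the claim.

\medskip\noindent
{\bf Claim 2:} $\fP$ is a sub-process of $\fM^{\circ}$.

\medskip\noindent
A state of $\fN$ satisfies only finitely many variables, whereas a state of $\Omega$ satisfies all those in $I$. Therefore
\[
\Omega=\bigcap_{p\in I}\sem{p}_{\fM}\in\sigma(\cB_{\fM}).
\]
At a state $w\in\Omega$, the kernel of $\fM^{\circ}$ is $E\mapsto T(w,E\cap\Omega)$. So $\Omega$ carries a sub-process of $\fM^{\circ}$ whose kernel agrees with $T$. By Fact~\ref{fact}(3), its $\sigma$-algebra is generated by the sets $\sem{\varphi}_{\fM}\cap\Omega=\sem{\varphi}_{\langle\fP,v\rangle}$. These lie in $\cB$ because $\cB$ is admissible, and they exhaust $\cB$ because $v$ is onto. Hence this sub-process is $\fP$.

\medskip
Since $\cC$ is closed under sub-processes, the two claims give $\fP\in\cC$.
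\end{proof}

\begin{remark}
Our valuations range over $\Sigma$, as they do for validity in a class in \cite[Definition~2.7]{cpz}. That paper also considers valuations confined to a distinguished generating algebra closed under the $F_r$, in the manner of general frames. One may make this algebra part of the process. Morphisms must then pull distinguished sets back to distinguished sets. Sub-processes, event sub-processes, disjoint unions and ultrafilter extensions carry, respectively, the trace algebra, a subalgebra, the product algebra and $\{\widehat{A}\mid A\in\cB\}$. The proof applies to that setting as well: Lemma~\ref{lem pull} holds with distinguished algebras in place of $\sigma$-algebras, and the proofs of Lemmas~\ref{lem eta} and~\ref{lem iso} and of Claim~2 match the generating algebras exactly.
\end{remark}

\section{A Variant of the Goldblatt-Thomason Theorem}\label{sec variant}

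In the proof of definability, ultrafilter extensions serve only to pass from $\fN^{\circ}$ to $\fM^{\circ}$. Taking this passage as a condition in its own right gives a criterion that does not mention ultrafilters.

\begin{definition}
A class $\cC$ is \emph{invariant} if $\fN^{\circ}\in\cC$ implies $\fM^{\circ}\in\cC$ whenever the models $\fN$ and $\fM$ validate the same formulas.
\end{definition}

\begin{corollary}
For a class $\cC$ of Markov processes closed under isomorphism, the following are equivalent:
\begin{enumerate}
\item $\cC$ is P-definable and closed under ultrafilter extensions.
\item $\cC$ is invariant, local, and closed under sub-processes and countable disjoint unions.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 implies Part 2 by Theorem~\ref{thm gt} and Lemma~\ref{lem iso}.

Assume Part 2. In the proof of Theorem~\ref{thm gt}, the union $\fN$ has countably many summands, so $\fN^{\circ}\in\cC$ by locality. Claim~1 then follows from invariance, and the rest of that proof shows that $\cC$ is P-definable.

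Now let $\fP\in\cC$ be countably generated by $\cB$, and let $v:\mathbb{P}\to\cB$ be onto. Let $\fN=\langle\fP,v\rangle$, and let $\fM$ be the model on $\Ue(\fP,\cB)$ with valuation $p\mapsto\widehat{v(p)}$. The map $A\mapsto\widehat{A}$ preserves the Boolean operations, commutes with each $F_r$ by \eqref{eq arch}, and is injective because $\eta^{-1}(\widehat{A})=A$. So it sends $\sem{\varphi}_{\fN}$ to $\sem{\varphi}_{\fM}$, and the two models validate the same formulas. Since $\fN^{\circ}=\fP$ and $\fM^{\circ}=\Ue(\fP,\cB)$, invariance gives $\Ue(\fP,\cB)\in\cC$.
\end{proof}

\section{Conclusions and further studies}

For classes closed under ultrafilter extensions, we have derived definability from the GT-property by means of a countable disjoint union, an isomorphism and a sub-process. The $\sigma$-algebra does part of the work: a countable intersection of truth sets isolates a summand that no single formula defines.

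The authors of \cite{cpz} ask for a Goldblatt-Thomason theorem for infinitary probability logic. Our argument does not apply to that language as it stands, since it relies on the countability of the algebra of truth sets and on each formula containing only finitely many variables. It would be interesting to know whether the marking of a summand can be adapted to countable fragments of the infinitary language.

\end{document}
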